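\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ext}{\textup{(Ext)}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\N}{\mathbb{N}}

\title{Every hierarchy of beliefs over every perfect space is a type\\ if and only if Lebesgue measure extends to all sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Call a measurable space perfect if every probability measure on it is perfect. This is the classical topology-free hypothesis for the Kolmogorov Extension Theorem, so one might expect every coherent hierarchy of beliefs over every perfect parameter space to be a type. We prove, for any finite number of players greater than one, that this holds if and only if Lebesgue measure has a countably additive extension to all subsets of the unit interval. If there is no such extension, it is not even enough that all beliefs up to a prescribed finite order be perfect, although for countably separated parameter spaces the first two orders always suffice. For the unit interval with its Lebesgue $\sigma$-field, and for $\ell^\infty$ with its Borel $\sigma$-field, the answer is reversed: every hierarchy is a type if and only if the extension does not exist.
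\end{abstract}

\section{Introduction}

A player who does not know the parameters of a game has a belief about them, a belief about them and her opponents' beliefs, and so on. \cite{Harsanyi} summarizes such a hierarchy\footnote{All hierarchies in this paper are coherent.} by a type. No hierarchy is lost in this way when the parameter space is compact and beliefs are regular \citep{MZ}, or when the parameter space is Polish \citep{BD}. In the purely measurable framework a universal type space still exists \citep{HS98}, but \cite{HS99} exhibit a hierarchy which is not a type.

\cite{Pinter08} argues that this example lies outside the purely measurable beliefs space, and claims that every hierarchy in that space is a type. His argument uses compactness, together with a lemma which implies that probability measures can be extended to arbitrarily large $\sigma$-fields. Neither the lemma nor the claim is correct in general (see Section \ref{related}). One instance of the lemma's consequence, however, is a classical axiom:
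\begin{quote}
\Ext\quad Lebesgue measure extends to a countably additive measure on all subsets of $[0,1]$.
\end{quote}
This axiom fails under the Continuum Hypothesis \citep{BK}. It holds exactly when some real-valued measurable cardinal is at most the continuum \citep{Ulam}, and it is equiconsistent with the existence of a measurable cardinal \citep{Solovay}.

Compactness has a classical topology-free substitute as well: the Kolmogorov Extension Theorem holds for perfect measures \citep{Ryll}. Call a measurable space \emph{perfect} if all probability measures on it are perfect. Two questions arise. (1) Does \Ext\ make Pintér's claim true for perfect parameter spaces? (2) Is an assumption on extending measures needed for this, or is it an artifact of the proof?

Our main result is that \Ext\ is both sufficient and necessary. In particular, if a measurable cardinal is consistent, then the claim for perfect parameter spaces is independent of ZFC. Perfectness of the parameter space is an assumption on first order beliefs, and one may try to avoid \Ext\ by assuming that all beliefs of order at most $d$ are perfect. Table \ref{table} gives the least $d\geq1$ that works. A space is countably separated if countably many measurable sets separate its points.

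\begin{table}[h!]
\[
\begin{array}{l|c|c}
\text{Parameter spaces} & \text{\Ext\ holds} & \text{\Ext\ fails} \\
\hline
\text{Countably separated} & 1 & 2 \\
\text{Arbitrary} & 1 & \text{no finite } d
\end{array}
\]
\caption{The number of orders of perfect beliefs needed to make every hierarchy a type}
\label{table}
\end{table}

Adopting \Ext\ has a price. Over $[0,1]$ with its Lebesgue $\sigma$-field, and over the space $\ell^\infty$ of bounded payoff streams, every hierarchy is a type exactly when \Ext\ \emph{fails}.

The intuition for sufficiency is that under \Ext\ we may give a set of types the discrete $\sigma$-field, so that types can be chosen one at a time with no regard to measurability. For necessity we build a parameter space whose points carry $d$ real coordinates and one of $d$ labels. If \Ext\ fails, label $i$ cannot be used by a belief which knows the coordinates before the $i$th but is diffuse about the $i$th. At any point a belief excludes at most one label. Fewer than $d$ nested beliefs therefore leave a label free, whereas $d$ nested beliefs which reveal the coordinates one by one exclude them all. This lets us hide a nonmeasurable set from all beliefs of low order.

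Section \ref{typespace} fixes the setting and Section \ref{beliefs} states the results. They are proved in Sections \ref{mainproof} and \ref{otherproofs}. Section \ref{related} discusses related papers, and Section \ref{conclusion} concludes. The proof of one lemma is deferred to Appendix \ref{appendix}.

\section{The type space}\label{typespace}

\textit{Notation}: We work in ZFC. Measurable spaces are nonempty, measures are countably additive, products carry the product $\sigma$-field, and $\N=\{0,1,\ldots\}$. Lebesgue measure on the Borel sets of $[0,1]$ is $\lambda$. The image of a measure $\mu$ under a map $f$ is $f_*\mu$. The set $\Delta(X)$ of probability measures on $X$ carries the $\sigma$-field generated by the maps $\mu\mapsto\mu(E)$. We put $\Delta^0(X)=X$ and $\Delta^{d+1}(X)=\Delta(\Delta^d(X))$. If $g$ is jointly measurable, then so is $(x,\mu)\mapsto g(x,\cdot)_*\mu$, by the monotone class theorem.

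We use the following facts on standard Borel spaces \citep{Kechris}. They are closed under $\Delta$, countable products and Borel subsets. Every probability measure on such a space is the image of $\lambda$ under a Borel map. The image of a Borel set under a Borel map is analytic, hence universally measurable, and it is Borel if the map is injective.

A probability measure on a standard Borel space is \emph{carried} by a set $R$ if $R$ contains a Borel set of measure one. For a Borel map $g$ between standard Borel spaces, the facts above give
\begin{equation}\label{carried}
\nu \text{ is carried by } R \quad\Longrightarrow\quad g_*\nu \text{ is carried by } g(R).
\end{equation}

\begin{definition}
A measure $\mu\in\Delta(X)$ is perfect if $f_*\mu$ is carried by $f(X)$ for every measurable map $f$ from $X$ to a standard Borel space. The space $X$ is perfect if every $\mu\in\Delta(X)$ is perfect.
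\end{definition}

Measurable images of perfect measures are perfect. The next lemma records the well-known consequences of \Ext\ and of its negation that we need.

\begin{lemma}\label{ext}
If \Ext\ holds, every probability measure on a standard Borel space extends to all subsets. If \Ext\ fails, every finite measure defined on all subsets of a set of cardinality at most the continuum is concentrated on a countable set.
\end{lemma}

\begin{proof}
For the first statement write the measure as $g_*\lambda$ and extend $\lambda$. If the conclusion of the second fails, remove the point masses and normalize. This gives a probability measure on all subsets of $[0,1]$ which vanishes on points. Its image under its own distribution function extends $\lambda$.
\end{proof}

Throughout, the set of players is $N=\{1,\ldots,k+1\}$ with $k\geq1$, and each player lists her $k$ opponents in increasing order. The parameter space $S$ is a measurable space.

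\begin{definition}
A type space over $S$ consists of measurable spaces $T_i$ and measurable maps $\gamma_i:T_i\to\Delta(S\times\prod_{j\neq i}T_j)$, $i\in N$. If all players have the same $T_i=T$ and $\gamma_i=\gamma$, we denote it by $(T,\gamma)$.
\end{definition}

\section{The beliefs space}\label{beliefs}

The following is the purely measurable beliefs space of \cite{Pinter08}, with the indices shifted so that $\Theta_n$ consists of the beliefs of order $n$.

\begin{definition}\label{hierarchy}
Put $\Omega_0(S)=S$ and, for $n\geq1$,
\[
\Theta_n(S)=\Delta(\Omega_{n-1}(S)),\qquad \Omega_n(S)=S\times\Theta_n(S)^k .
\]
Define $q_n:\Theta_{n+1}(S)\to\Theta_n(S)$ by letting $q_1$ take the marginal on $S$ and $q_{n+1}=(\id_S\times q_n^k)_*$. A hierarchy of beliefs is a sequence $\theta\in\prod_{n\geq1}\Theta_n(S)$ with $q_n(\theta_{n+1})=\theta_n$ for all $n$. The set of hierarchies, with the trace $\sigma$-field, is $\Theta(S)$.

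Let $\Omega(S)=S\times\Theta(S)^k$, with projections $p_n:\Omega(S)\to\Omega_n(S)$. An inverse limit of $\theta$ is a measure $\mu\in\Delta(\Omega(S))$ with $(p_n)_*\mu=\theta_{n+1}$ for all $n\geq0$.
\end{definition}

An inverse limit is unique if it exists, and we then denote it by $\beta(\theta)$.

In a type space, let $h_{i,1}(t)$ be the marginal of $\gamma_i(t)$ on $S$, and let
\[
h_{i,n+1}(t)=\Big(\id_S\times\prod_{j\neq i}h_{j,n}\Big)_*\gamma_i(t).
\]
This defines measurable \emph{hierarchy maps} $h_i:T_i\to\Theta(S)$. For a type space $(T,\gamma)$ they coincide, and we write $h=(h_n)_{n\geq1}$. A hierarchy \emph{is a type} if it is a value of a hierarchy map of some type space.

\begin{lemma}\label{limit}
Every hierarchy over $S$ is a type if and only if every hierarchy over $S$ has an inverse limit.
\end{lemma}

\begin{proof}
The measure $(\id_S\times\prod_{j\neq i}h_j)_*\gamma_i(t)$ is an inverse limit of $h_i(t)$. Conversely, if $\beta$ is defined everywhere, it is measurable by the monotone class theorem. By induction on $n$, the hierarchy map of $(\Theta(S),\beta)$ is the identity.
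\end{proof}

If $S$ is standard Borel, then so is $\Theta(S)$, and every hierarchy has an inverse limit by the Kolmogorov Extension Theorem.

We say that \emph{all beliefs of order at most $d$ over $S$ are perfect} if the spaces $\Omega_0(S),\ldots,\Omega_{d-1}(S)$ are perfect. Our main result is the following.

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}
\item \Ext\ holds.
\item Every hierarchy of beliefs over every perfect parameter space is a type.
\item There is $d\geq1$ such that, for every $S$ over which all beliefs of order at most $d$ are perfect, every hierarchy over $S$ is a type.
\item $\Delta(S)$ is perfect for every perfect space $S$.
\end{enumerate}
\end{theorem}

The next result needs no additional axiom.

\begin{theorem}\label{separated}
Let $S$ be countably separated, and let $S$ and $\Delta(S)$ be perfect. Then the beliefs of all orders over $S$ are perfect, and every hierarchy over $S$ is a type.
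\end{theorem}

The spaces $S$ and $\Delta(S)$ are perfect whenever all beliefs of order at most two are perfect, since every measure on $\Delta(S)$ is a marginal of a second order belief.

\begin{theorem}\label{examples}
Let $S$ be $[0,1]$ with the Lebesgue $\sigma$-field, or $[0,1]$ with the $\sigma$-field of all subsets, or $\ell^\infty$ with the Borel $\sigma$-field of its norm topology. Every hierarchy over $S$ is a type if and only if \Ext\ fails.
\end{theorem}

\section{The proof of Theorem \ref{main}}\label{mainproof}

We first show that \Ext\ is sufficient. We then show that hierarchies can encode arbitrary stochastic processes with values in $\Delta^d(S)$, and use this to obtain the counterexamples. It is convenient to treat together all spaces built from $S$ by products and by $\Delta$.

\begin{definition}
The constructions are the following operations on measurable spaces. The identity $\Id$ is a construction of depth $0$. A finite product $F_1\times\cdots\times F_r$ of constructions is a construction, whose depth is the largest depth of a factor. If $G$ is a construction, so is $\Delta G$, and its depth is one more than that of $G$.
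\end{definition}

Thus $\Theta_n$ and $\Omega_n$ are constructions of depth $n$. A measurable map $f:X\to Y$ induces a measurable map $F(f):F(X)\to F(Y)$, by acting coordinatewise on products and taking images of measures. These maps commute with the $q_n$, so $\Theta(f)$ and $\Omega(f)$ are defined too.

The \emph{barycenter} $b:F(X)\to\Delta(X)$ is defined in the three cases of the definition by
\[
b(x)=\delta_x,\qquad b(x_1,\ldots,x_r)=\frac1r\sum_{l=1}^r b(x_l),\qquad b(\mu)=\int b(y)\,d\mu(y).
\]
It is measurable, and $b(F(f)x)=f_*b(x)$.

Call a family of measurable maps on $X$ \emph{exhaustive} if any countably many members factor measurably through a single member, and every measurable subset of $X$ is the preimage of a measurable set under some member. By the Doob--Dynkin lemma, every measurable map from $X$ to a standard Borel space then factors measurably through a member. The family of all measurable maps into standard Borel spaces is exhaustive.

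\begin{lemma}\label{basic}
Let $F$ be a construction.
\begin{enumerate}
\item[(a)] If $x\in F(X)$, and two measurable maps $f,g:X\to Y$ agree on a measurable set $K$ with $b(x)(K)=1$, then $F(f)x=F(g)x$.
\item[(b)] If $(f_\alpha)$ is exhaustive, then so are $(F(f_\alpha))$ and $(\Omega(f_\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is clear for $\Id$ and passes to products. If $F=\Delta G$, then $b(y)(K)=1$ for $x$-almost every $y$. By induction $G(f)=G(g)$ almost everywhere, so the two images of $x$ agree.

(b) The factorization property is inherited because $F$ and $\Omega$ respect composition. It implies that the preimages of measurable sets under the maps $F(f_\alpha)$ form a $\sigma$-field. By induction on $F$, this $\sigma$-field contains the generators of the $\sigma$-field of $F(X)$. The same argument applies to $\Omega(X)$, whose $\sigma$-field is generated by the $p_n$.
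\end{proof}

\begin{proposition}\label{positive}
Assume \Ext, and let $S$ be perfect. Then $F(S)$ is perfect for every construction $F$, and every hierarchy over $S$ is a type.
\end{proposition}

\begin{proof}
Throughout the proof, $f:S\to W$ is a measurable map into a standard Borel space.

Let $P\in\Delta(F(S))$. Since $b(P)$ is perfect, there is a Borel set $K\subseteq f(S)$ with $f_*b(P)(K)=1$. For each construction $G$ put
\[
D_G=\{y\in G(W): b(y)(K)=1\}.
\]
We claim that $D_G$ lies in the range of $G(f)$. This is clear for $\Id$ and passes to products. Suppose it holds for $G$, and let $y\in D_{\Delta G}$. Then $y(D_G)=1$. Extend $y$ to all subsets of $D_G$, and take its image under any right inverse $D_G\to G(S)$ of $G(f)$. The result is a preimage of $y$, which proves the claim. Since $F(f)_*P(D_F)=1$, the measure $F(f)_*P$ is carried by the range of $F(f)$. As $f$ is arbitrary, Lemma \ref{basic}(b) and \eqref{carried} show that $P$ is perfect.

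Now let $\theta\in\Theta(S)$, and put $\mu_f=\beta(\Theta(f)\theta)$. We show that $\mu_f$ is carried by the range of $\Omega(f)$. The measure $m=\sum_{n\geq1}2^{-n}b(\theta_n)$ is perfect, so we can choose a Borel set $K\subseteq f(S)$ with $f_*m(K)=1$. The Borel set
\[
T=\{t\in\Theta(W): b(t_n)(K)=1 \text{ for all } n\}
\]
contains $\Theta(f)\theta$. For $t\in T$ and $n\geq1$,
\[
1=b(t_{n+1})(K)=\frac1{k+1}\int\Big(\delta_w(K)+\sum_{j=1}^k b(t^j_n)(K)\Big)\,d\beta(t)(w,t^1,\ldots,t^k).
\]
Hence $\beta(t)(K\times T^k)=1$. For each $t\in T$ choose an extension $\bar\beta(t)$ of $\beta(t)$ to all subsets of $K\times T^k$. Choose also $\sigma:K\to S$ with $f\circ\sigma=\id_K$. Give $T$ the $\sigma$-field of \emph{all} its subsets, and put
\[
\gamma(t)=(\sigma\times\id_{T^k})_*\bar\beta(t).
\]
Then $(T,\gamma)$ is a type space over $S$. Its hierarchy map satisfies $\Theta_n(f)h_n(t)=t_n$. Indeed, for $n=1$ this follows from $f\circ\sigma=\id_K$, and the induction step is
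\[
\Theta_{n+1}(f)h_{n+1}(t)=\big(f\times(\Theta_n(f)\circ h_n)^k\big)_*\gamma(t)=(p_n)_*\bar\beta(t)=t_{n+1}.
\]
So the range of $\Omega(f)$ contains $K\times T^k$, which carries $\mu_f$.

It follows that $\Omega(f)^{-1}(B)\mapsto\mu_f(B)$ is a well-defined probability measure on the $\sigma$-field induced by $\Omega(f)$. If $f=g\circ f'$ with $g$ a Borel map between standard Borel spaces, then $\mu_f=\Omega(g)_*\mu_{f'}$, by uniqueness of inverse limits. By Lemma \ref{basic}(b), these measures therefore combine into a countably additive measure $\mu$ on $\Omega(S)$. The measures $(p_n)_*\mu$ and $\theta_{n+1}$ agree on all sets $\Omega_n(f)^{-1}(B)$, that is, on all measurable sets. Thus $\mu$ is an inverse limit of $\theta$, and Lemma \ref{limit} applies.
\end{proof}

Say that $X$ has the \emph{Kolmogorov property} if every consistent sequence of measures $P_n\in\Delta(X^n)$, $n\geq1$, is the sequence of marginals of a measure on $X^\N$. The next proposition develops the idea of \cite{HS99} of coding a stochastic process into a hierarchy.

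\begin{proposition}\label{coding}
If every hierarchy over $S$ is a type, then $\Delta^d(S)$ has the Kolmogorov property for every $d\geq0$.
\end{proposition}

\begin{proof}
First let $d\geq1$ and $X=\Delta^d(S)$. Fix $s_0\in S$.

\emph{Encoding.} Let $T$ be the disjoint union of the spaces $\Delta^r(S)\times X^\N$, $1\leq r\leq d$, and write its points as $(r,y,\mathbf x)$. For $\mathbf x=(x_0,x_1,\ldots)$ put $\tau(\mathbf x)=(d,x_0,(x_1,x_2,\ldots))$. Define a type space $(T,\gamma)$ in which each type is certain that all her opponents have one and the same type $t'$:
\begin{itemize}
\item If $r>1$, type $(r,y,\mathbf x)$ believes that the parameter is $s_0$ and that $t'=(r-1,y',\mathbf x)$, where $y'$ has law $y$.
\item Type $(1,y,\mathbf x)$ believes that the parameter has law $y$ and that $t'=\tau(\mathbf x)$.
\end{itemize}
By induction, $h_n(r,y,\mathbf x)$ depends on $\mathbf x$ only through its first $n-1$ coordinates. So the $n$th component $e_n$ of $e=h\circ\tau$ is a measurable function of the first $n$ coordinates of $\mathbf x$.

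\emph{Decoding.} A map $c:\Theta(S)\to Y$ has \emph{finite order} if it is a measurable function of one coordinate $\theta_n$. In that case let $\hat c(\theta)\in\Delta(Y)$ be the law, under $\theta_{n+1}$, of this function of the first opponent's belief. Then $\hat c$ has finite order, and $\hat c(h(t))$ is the law of $c(h(t'))$ under $\gamma(t)$. Put $a_1(\theta)=\theta_1$ and $a_{r+1}=\hat a_r$. By induction on $r$,
\[
a_r(h(r,y,\mathbf x))=y .
\]
Since $X$ is a space of measures, for $c:\Theta(S)\to X$ of finite order we can form the mixture $\mathbb Ec(\theta)=\int x\,d\hat c(\theta)(x)\in X$. This map again has finite order, and induction on $r$ gives
\[
\mathbb E^rc(h(r,y,\mathbf x))=c(e(\mathbf x)).
\]
In particular $\mathbb E^dc(e(x_0,x_1,\ldots))=c(e(x_1,x_2,\ldots))$. Hence the finite order maps $c_m=\mathbb E^{md}a_d$ satisfy $c_m(e(\mathbf x))=x_m$ for all $m\in\N$.

Now let $(P_n)$ be consistent. Let $\theta_1=\delta_{s_0}$, and let $\theta_{n+1}$ be the image of $P_n$ under $(s_0,e_n,\ldots,e_n)$. This is a hierarchy, because $q_n\circ e_{n+1}=e_n$. Under its inverse limit, apply $(c_0,c_1,\ldots)$ to the hierarchy of the first opponent, and let $P$ be the resulting law on $X^\N$. Given $m\geq1$, choose $n\geq m$ so large that $c_0,\ldots,c_{m-1}$ are functions of the belief of order $n$. Computing their joint law from $\theta_{n+1}$ shows that the marginal of $P$ on $X^m$ is $P_m$.

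Finally let $d=0$. Transport a consistent sequence from the spaces $S^n$ to the spaces $\Delta(S)^n$ by $s\mapsto\delta_s$, and extend it to a measure $Q$ on $\Delta(S)^\N$. Then $\int\bigotimes_m x_m\,dQ(\mathbf x)$ extends the original sequence.
\end{proof}

We turn to the counterexamples. Fix $d\geq1$. Take sets $A_0\supseteq A_1\supseteq\cdots$ in $[0,1]$ which have outer Lebesgue measure one and empty intersection, as in the classical counterexample to the Kolmogorov Extension Theorem \citep{AJ,Halmos}. Put
\[
U=\N\times[0,1],\quad A=\{(n,t)\in U:t\in A_n\},\quad Z=U\times[0,1]^d,\quad W=Z\times\{1,\ldots,d\}.
\]
Write the points of $Z$ as $z=(z_0,\ldots,z_d)$ with $z_0\in U$, and let $z|i=(z_0,\ldots,z_{i-1})$. We call $i$ the \emph{label} of $(z,i)\in W$, and $\pi:W\to Z$ forgets the label. For $1\leq i\leq d$, $u\in U$, $a\in U\times[0,1]^{i-1}$ and $B\subseteq[0,1]$, let
\begin{align*}
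L(u,i)&=\{(z,i):z_0=u\},\\
V(i,a)&=\{(z,i):z|i=a\},\\
V(i,a,B)&=\{(z,i):z|i=a,\ z_i\in B\}.
\end{align*}

\begin{definition}\label{space}
The space $S^{(d)}$ is the set $W$ with the $\sigma$-field generated by
\begin{enumerate}
\item the sets $\pi^{-1}(B)$, where $B\subseteq Z$ is Borel,
\item the sets $L(u,i)$,
\item the sets $V(i,a,B)$, where $a_0\notin A$ and $B\subseteq[0,1]$ is arbitrary.
\end{enumerate}
\end{definition}

The key step is that beliefs of low order cannot detect the set $A$.

\begin{lemma}\label{key}
If \Ext\ fails, then $F(S^{(d)})$ is perfect for every construction $F$ of depth less than $d$.
\end{lemma}

The proof is in Appendix \ref{appendix}. At depth $d$ the set $A$ becomes visible.

\begin{lemma}\label{visible}
If \Ext\ fails, then $\Delta^d(S^{(d)})$ does not have the Kolmogorov property.
\end{lemma}

\begin{proof}
Write $S=S^{(d)}$. For $0\leq r\leq d$ and $a\in U\times[0,1]^r$, define $\xi(a)\in\Delta^{d-r}(Z)$ by downward recursion. If $r=d$, put $\xi(a)=a$. If $r<d$, let $\xi(a)$ be the image of $\lambda$ under $v\mapsto\xi(a,v)$. For each $r$ the map $\xi$ is Borel. It is injective, because $b(\xi(a))=\delta_a\otimes\lambda^{d-r}$.

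We first show that
\begin{equation}\label{nolift}
\text{for } u\in U\setminus A,\quad \xi(u) \text{ is not in the range of } \Delta^d(\pi):\Delta^d(S)\to\Delta^d(Z).
\end{equation}
Fix such a $u$. We prove the following by downward induction on $r$: if $a\in U\times[0,1]^r$, $a_0=u$, and $y\in\Delta^{d-r}(S)$ is mapped to $\xi(a)$, then
\[
b(y)(L(u,i))=0\qquad\text{for } r<i\leq d.
\]
For $r=d$ there is nothing to prove. Let $r<d$. The set $\{\xi(a,v):v\in[0,1]\}$ is Borel and has $\xi(a)$-measure one, so $y$-almost every $y'$ is mapped into it. Integrating the induction hypothesis settles the labels $i>r+1$. Let $i=r+1$. Since $\pi_*b(y)=\delta_a\otimes\lambda^{d-r}$, we have $b(y)(L(u,i))=b(y)(V(i,a))$, and the measure $B\mapsto b(y)(V(i,a,B))$ vanishes on points. This measure is defined on all subsets of $[0,1]$, so it is zero by Lemma \ref{ext}. The induction is complete. For $r=0$ it says that $b(y)$ gives measure zero to $\{z_0=u\}$, which is impossible. This proves \eqref{nolift}.

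Give $A$ its relative Borel $\sigma$-field. The map $z\mapsto(z,1)$ from $A\times[0,1]^d$ to $S$ is measurable, since its range misses all generators of the third kind. Starting the recursion from this map, we obtain a measurable map $\tilde\xi:A\to\Delta^d(S)$ with $\Delta^d(\pi)\tilde\xi(u)=\xi(u)$.

Let $\lambda_n$ be the probability measure on the relative Borel sets of $A_n$ given by $\lambda_n(B\cap A_n)=\lambda(B)$. Put $u_n(t)=(n,t)$, and let $P_{n+1}$ be the image of $\lambda_n$ under
\[
t\mapsto\big(\tilde\xi(u_0(t)),\ldots,\tilde\xi(u_n(t))\big).
\]
The inclusion $A_{n+1}\to A_n$ maps $\lambda_{n+1}$ to $\lambda_n$, so these measures are consistent. Suppose that they extend to a measure $P$ on $\Delta^d(S)^\N$. Applying $\Delta^d(\pi)$ in each coordinate maps $P$ to the image of $\lambda$ under the injective Borel map $t\mapsto(\xi(u_n(t)))_{n\in\N}$. The range of this map is a Borel set of measure one, so its preimage in $\Delta^d(S)^\N$ is nonempty. By \eqref{nolift} there is then a $t$ belonging to every $A_n$, a contradiction.
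\end{proof}

\begin{proof}[The proof of Theorem \ref{main}]
By Proposition \ref{positive}, statement 1 implies statements 2 and 4. Statement 2 implies statement 3 with $d=1$.

Suppose that \Ext\ fails. For each $d\geq1$, all beliefs of order at most $d$ over $S^{(d)}$ are perfect, by Lemma \ref{key}. By Lemma \ref{visible} and Proposition \ref{coding}, some hierarchy over $S^{(d)}$ is not a type. So statement 3 fails. The perfect space $S^{(1)}$ is countably separated, because $\pi$ is injective when $d=1$. Theorem \ref{separated}, which is proved independently in the next section, now shows that $\Delta(S^{(1)})$ is not perfect. So statement 4 fails.
\end{proof}

The space $S^{(1)}$ also shows that the entry $2$ in Table \ref{table} cannot be lowered.

\section{The proofs of Theorems \ref{separated} and \ref{examples}}\label{otherproofs}

A countably separated space $X$ admits a measurable injection into a standard Borel space $W$. We therefore regard $X$ as a subset of $W$ for which the inclusion $\iota$ is measurable. The $\sigma$-field of $X$ may be much larger than the relative Borel $\sigma$-field. In what follows, a Borel set contained in $X$ always means a Borel set of the ambient space.

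Let $M(X)$ be the set of those $\nu\in\Delta(W)$ which are carried by $X$ and whose completion measures every measurable set of $X$. Restricting the completion shows that
\begin{equation}\label{restrict}
M(X)\subseteq\iota_*\Delta(X).
\end{equation}
If $\nu\in M(X)$ and $f$ is a measurable map from $X$ to a standard Borel space, then $f$ agrees almost everywhere with a Borel map. That is, there are a Borel map $g$ on $W$ and a Borel set $K\subseteq X$ with $\nu(K)=1$ and $f=g$ on $K$. By Lemma \ref{basic}(a), for every construction $F$ and $x\in F(X)$,
\begin{equation}\label{local}
F(f)x=F(g)F(\iota)x\qquad\text{whenever } b(F(\iota)x)(K)=1 .
\end{equation}

The following criterion is standard in the theory of perfect measures; cf.\ \cite{Sazonov}.

\begin{lemma}\label{criterion}
A measure $\mu\in\Delta(X)$ is perfect if and only if $\iota_*\mu\in M(X)$.
\end{lemma}

\begin{proof}
Suppose $\nu=\iota_*\mu\in M(X)$, and let $f$, $g$, $K$ be as above. Then $f_*\mu=g_*\nu$ is carried by $g(K)\subseteq f(X)$. Conversely, let $\mu$ be perfect and $E\subseteq X$ measurable. Applying the definition of perfectness to $(\iota,1_E)$ gives Borel sets $B_1\subseteq E$ and $B_0\subseteq X\setminus E$ with $\iota_*\mu(B_0\cup B_1)=1$. Hence $\iota_*\mu\in M(X)$.
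\end{proof}

\begin{lemma}\label{structure}
Let $X\subseteq W$ be perfect, and let $F$ be a construction. Then $F(\iota)$ is injective, so we may identify $F(X)$ with a subset of $F(W)$. With this identification $\Delta(X)=M(X)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\nu\in\Delta(F(W))$ is carried by $F(X)$ and $b(\nu)\in M(X)$, then $\nu\in M(F(X))$. In particular $\nu\in\Delta(F(X))$.
\item[(b)] If the image in $F(W)$ of every probability measure on $F(X)$ is carried by $F(X)$, then $F(X)$ is perfect.
\item[(c)] If $M(X)$ is universally measurable, then $\Delta(X)$ is perfect.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $F(\iota)x=F(\iota)x'=y$. Then $b(y)=\iota_*b(x)\in M(X)$, by Lemma \ref{criterion}. Choosing $g$ and $K$ for this measure, we get from \eqref{local} that $F(f)x=F(f)x'$ for every $f$. By Lemma \ref{basic}(b), no measurable set separates $x$ from $x'$. The measurable sets of $F(X)$ separate points, by induction on $F$, so $x=x'$. The equality $\Delta(X)=M(X)$ follows from \eqref{restrict} and Lemma \ref{criterion}.

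(a) A measurable subset of $F(X)$ has the form $E=F(f)^{-1}(B)$ with $B$ Borel. Choose $g$ and $K$ for $f$ and $b(\nu)$. By \eqref{local}, $E$ agrees with the Borel set $F(g)^{-1}(B)$ on $\{y\in F(X):b(y)(K)=1\}$. The latter set carries $\nu$, so $E$ is measurable for the completion of $\nu$. The last assertion is \eqref{restrict} for $F(X)$.

(b) The image $\nu$ of $P\in\Delta(F(X))$ satisfies $b(\nu)=\iota_*b(P)\in M(X)$. Apply (a), and then Lemma \ref{criterion} to $F(X)$.

(c) The image of a probability measure on $\Delta(X)$ gives outer measure one to $M(X)$, and so is carried by it. Apply (b).
\end{proof}

\begin{proposition}\label{propagation}
If $X$ is countably separated, and $X$ and $\Delta(X)$ are perfect, then $F(X)$ is perfect for every construction $F$.
\end{proposition}

\begin{proof}
We use induction on $F$, the case of $\Id$ being given. Let $P\in\Delta(F(X))$ have image $\nu$ in $F(W)$. By Lemma \ref{structure}(b) it is enough to show that $F(X)$ carries $\nu$.

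If $F=F_1\times\cdots\times F_r$, then the $l$th marginal of $\nu$ is carried by $F_l(X)$, so the product of these sets carries $\nu$.

Let $F=\Delta G$. The mixture $\int x\,dP(x)$ is a measure on the perfect space $G(X)$, so it gives measure one to a Borel set $D\subseteq G(X)$. The measure $b_*P$ is a measure on the perfect space $\Delta(X)$, so it gives measure one to a Borel set $D'\subseteq M(X)$. The Borel set
\[
\{y\in F(W): y(D)=1,\ b(y)\in D'\}
\]
has $\nu$-measure one. It is contained in $F(X)$, by Lemma \ref{structure}(a) applied to $G$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{separated}]
Regard $S$ as a subset of a standard Borel space $W$. Every $\Omega_n(S)$ is perfect by Proposition \ref{propagation}. Since the maps $\Theta_n(\iota)$ are injective and commute with the $q_n$, the space $\Omega(S)$ is identified with the subset $\bigcap_n p_n^{-1}(\Omega_n(S))$ of $\Omega(W)$.

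Let $\theta\in\Theta(S)$ and $\nu=\beta(\Theta(\iota)\theta)$. By Lemma \ref{criterion}, $(p_n)_*\nu\in M(\Omega_n(S))$ for every $n$. Hence $\nu$ is carried by $\Omega(S)$. Moreover, for each measurable $E\subseteq\Omega_n(S)$, the set $p_n^{-1}(E)$ is measurable for the completion of $\nu$ and has measure $\theta_{n+1}(E)$. So this completion restricts to an inverse limit of $\theta$, and Lemma \ref{limit} applies.
\end{proof}

\begin{proof}[The proof of Theorem \ref{examples}]
All three spaces are countably separated. Take $W=[0,1]$ for the two spaces on the interval and $W=\mathbb R^\N$ for $\ell^\infty$.

Suppose first that \Ext\ fails. In each case we find an analytic set $M\subseteq\Delta(W)$ with
\[
\iota_*\Delta(S)\subseteq M\subseteq M(S).
\]
Then $S$ is perfect by Lemma \ref{criterion}, $M(S)=M$ by \eqref{restrict}, and $\Delta(S)$ is perfect by Lemma \ref{structure}(c). So Theorem \ref{separated} applies.

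For the $\sigma$-field of all subsets, let $M$ consist of the discrete probability measures, and use Lemma \ref{ext}. For the Lebesgue $\sigma$-field, let $M$ consist of the probability measures that are sums of a discrete and an absolutely continuous measure. Their completions measure all Lebesgue sets. Conversely, for $\mu\in\Delta(S)$ the singular part of $\iota_*\mu$ lives on a Borel $\lambda$-null set. All subsets of this set are measurable in $S$, so the singular part is discrete by Lemma \ref{ext}. Both sets $M$ are analytic, being parametrized in a Borel way by sequences of points, sequences of weights and densities in $L^1$.

For $\ell^\infty$ we use the theorem of \cite{MS}: if the density character of a metric space admits no probability measure that is defined on all subsets and vanishes on points, then every finite Borel measure on the space is concentrated on a closed separable subset. It applies here by Lemma \ref{ext}. So $\iota_*\Delta(S)$ lies in the set $M$ of those $\nu$ for which there is a sequence $(x_n)$ in $\ell^\infty$ with
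\[
\nu\big(\{x\in W:\inf_n\|x-x_n\|_\infty=0\}\big)=1 .
\]
The set $M$ is analytic, because $\ell^\infty$ is Borel in $W$ and $\|x-x'\|_\infty\in[0,\infty]$ is a Borel function on $W^2$. A closed separable subset of $\ell^\infty$ is Borel in $W$. So are its norm-Borel subsets, since they are generated by balls. Hence $M\subseteq M(S)$.

Suppose now that \Ext\ holds. By Proposition \ref{coding} it is enough to show that $S$ lacks the Kolmogorov property. We use Sierpiński's observation that a well-ordering violates Fubini's theorem. Transfer an extension of $\lambda$ to the ordinal $2^{\aleph_0}$. Let $\alpha$ be the shortest initial segment of positive measure, and let $\nu$ be the normalized restriction to $\alpha$. Then $\nu(\{\eta:\eta>\zeta\})=1$ for every $\zeta<\alpha$. Define measures $\nu_n$ on all subsets of $\alpha^n$ by $\nu_1=\nu$ and
\[
\nu_{n+1}(E)=\int\nu_n(\{t\in\alpha^n:(t,\zeta)\in E\})\,d\nu(\zeta).
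\]
They are consistent under deletion of the last coordinate, and the last coordinate has law $\nu$. Therefore $\nu_{n+1}(\{t_n>t_{n+1}\})=1$, and $\nu_n$ is concentrated on the set $I_n$ of strictly decreasing sequences.

The space $S$ contains a set $D$ of cardinality $2^{\aleph_0}$ all of whose subsets are measurable: the Cantor set in $[0,1]$, or $\{0,1\}^\N$ in $\ell^\infty$. Choose injections $e_n:\alpha^n\to D$. Let $P_n\in\Delta(S^n)$ be the image of $\nu_n$ under
\[
t\mapsto(e_1(t_1),e_2(t_1,t_2),\ldots,e_n(t_1,\ldots,t_n)).
\]
These measures are consistent. Let $\varphi_n:S\to S$ send $e_{n+1}(t,\zeta)$ to $e_n(t)$ and be constant off the range of $e_{n+1}$. This map is measurable, and so is the diagonal of $S^2$. Thus
\[
\{s_{n+1}\in e_{n+1}(I_{n+1}),\ \varphi_n(s_{n+1})=s_n\}
\]
is a measurable event, and it has $P_{n+1}$-measure one. An extension of $(P_n)$ would yield a sequence $(s_1,s_2,\ldots)$ in all these events, and hence an infinite decreasing sequence of ordinals.
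\end{proof}

\section{Related papers}\label{related}

The main theorem of \cite{Pinter08} asserts that every hierarchy in the sense of Definition \ref{hierarchy} is a type, for every $S$. The first counterexample to such a statement is due to \cite{HS99}, and Pintér disputes that it belongs to his beliefs space. Our hierarchies are constructed inside that space. If \Ext\ holds, Theorem \ref{examples} gives one without an inverse limit, and if \Ext\ fails, the space $S^{(1)}$ does. So the assertion is false in ZFC.

One invalid step is the last lemma of his appendix. It states that, for $\sigma$-fields $\mathcal M_1\subseteq\mathcal M_2$ on a set $X$, restriction from $\Delta(X,\mathcal M_2)$ to $\Delta(X,\mathcal M_1)$ is a closed map for the topologies of pointwise convergence. The range of this map contains the finitely supported measures, which are dense. The lemma would therefore make the map onto. For the Borel sets and all subsets of $[0,1]$ this is \Ext. For the countable--cocountable $\sigma$-field and all subsets of $\omega_1$ it contradicts \cite{Ulam}. Theorem \ref{main} shows that the first instance is exactly what his conclusion requires for perfect parameter spaces.

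\bigskip

In the positive results of \cite{MZ}, \cite{Heifetz} and \cite{Pinter05}, topological regularity is imposed on the higher order beliefs at every level. In \cite{BD} it follows from the parameter space being Polish. We admit all probability measures at every level and ask when regularity passes upward from finitely many levels. For a universally measurable subset $S$ of a Polish space, with its relative Borel $\sigma$-field, no axiom is needed: $M(S)$ is universally measurable \citep[Corollary 7.46.1]{BS}, so $\Delta(S)$ is perfect. The dependence on \Ext\ comes from larger $\sigma$-fields. Theorem \ref{examples} shows that it already arises if separability is dropped from the assumption that $S$ is Polish.

\cite{Zoble25,Zoble26} also connects epistemic game theory with set theory, using determinacy and measurable uniformization to relate rationalizability to common belief in rationality. He works over Polish spaces, where the existence of inverse limits is not in question. The use of a barycenter to replace a measurable map by a Borel map, as in Lemma \ref{structure}(a), is a familiar device; see \citet[Lemma 6]{Zoble26}.

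\bigskip

The equivalence of statements 1 and 4 in Theorem \ref{main} is a result of pure measure theory. The closest work we know is that of \cite{Rodine} and \cite{Ram74,Ram79} on perfectness in mixtures of measures. In our setting every measure on $S$, and so every mixture, is perfect by assumption, and the question is whether all measures on $\Delta(S)$ must be perfect as well. Other connections between perfect measures and measurable cardinals appear in \cite{Koumoullis}.

\section{Conclusion}\label{conclusion}

A perfect parameter space is enough for the extension of stochastic processes. Whether it is always enough for the extension of hierarchies of beliefs is equivalent to the measure problem \Ext. By Theorems \ref{main} and \ref{examples}, exactly one of the following holds: types represent all hierarchies over all perfect spaces, or types represent all hierarchies over the unit interval with its Lebesgue $\sigma$-field. For a countably separated parameter space, Theorem \ref{separated} gives a sufficient condition that is valid in both cases and involves only the first two orders of beliefs.

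\appendix

\section{The proof of Lemma \ref{key}}\label{appendix}

Assume that \Ext\ fails. We use the notation of Definition \ref{space} and write $S=S^{(d)}$. The letter $W$ denotes the same set with its Borel $\sigma$-field. We approximate $S$ by countably separated spaces, apply Proposition \ref{propagation} to these, and lift beliefs back to $S$ by choosing labels.

Let $C\subseteq U$ be countable or equal to $U$. Define a Borel map $\kappa_C:W\to W$ by
\[
\kappa_C(z,i)=\begin{cases}(z,i)&\text{if } z_0\in C,\\ (z,1)&\text{otherwise.}\end{cases}
\]
Let $S_C$ be the Borel set $\kappa_C(W)$, with the $\sigma$-field generated by its Borel subsets and all sets $V(i,a,B)$ with $a_0\in C\setminus A$. The identity map $S_U\to S$ is measurable.

For countable $C$ the map $\kappa_C:S\to S_C$ is measurable. Indeed, the preimage of a Borel set is the union of a set $\pi^{-1}(B)$ and countably many sets $L(u,i)\cap\pi^{-1}(B')$, with $B$, $B'$ Borel, and each of the other generators is its own preimage. If $C\subseteq C'$, then $\kappa_C$ factors measurably through $\kappa_{C'}$. Every generator of $S$ is a preimage under some $\kappa_C$. Hence the maps $\kappa_C:S\to S_C$, with $C$ countable, form an exhaustive family.

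The sets $V(i,a)$ are pairwise disjoint Borel subsets of $W$, which we call \emph{cells}. Say that $\nu\in\Delta(W)$ is \emph{discrete on} $V(i,a)$ if $\nu(V(i,a,B_0))=\nu(V(i,a))$ for some countable $B_0$. This condition concerns only the coordinate $z_i$.

\begin{lemma}\label{cells}
Each $S_C$ is perfect, and $M(S_C)$ consists of the measures $\nu\in\Delta(W)$ with $\nu(S_C)=1$ that are discrete on every cell $V(i,a)$ with $a_0\in C\setminus A$. If $C$ is countable, then $F(S_C)$ is perfect for every construction $F$.
\end{lemma}

\begin{proof}
Let $M$ be the set of measures described. If $\mu\in\Delta(S_C)$ and $a_0\in C\setminus A$, then $B\mapsto\mu(V(i,a,B))$ is a measure on all subsets of $[0,1]$. By Lemma \ref{ext}, $\iota_*\mu\in M$. If $\nu\in M$, each generator $V(i,a,B)$ differs from the Borel set $V(i,a,B\cap B_0)$ by a subset of a $\nu$-null set. Thus
\[
\iota_*\Delta(S_C)\subseteq M\subseteq M(S_C).
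\]
Lemma \ref{criterion} and \eqref{restrict} give the first assertion.

If $C$ is countable, the set
\[
H=\big\{(\nu,z,i): z_0\in C\setminus A,\ \ \nu(V(i,z|i))>0=\nu(V(i,z|i,\{z_i\}))\big\}
\]
is Borel in $\Delta(W)\times W$. Only countably many cells have positive $\nu$-measure. So $\nu\in M$ if and only if $\nu(S_C)=1$ and the section $H_\nu$ is $\nu$-null. Hence $M$ is Borel, and Lemma \ref{structure}(c) and Proposition \ref{propagation} apply.
\end{proof}

\begin{lemma}\label{onto}
If $C$ is countable and $F$ has depth less than $d$, then $F(\kappa_C):F(S)\to F(S_C)$ is onto.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_C$. By Lemmas \ref{cells} and \ref{structure}, we may regard $G(S_C)$ and $G(S_U)$ as subsets of $G(W)$ for every construction $G$.

Let $[a]$ be the set of points of $Z$ that begin with $a$. Say that $m\in\Delta(Z)$ \emph{forbids} the label $i$ at $z$ if
\[
m([z|i])>0=m([z|(i+1)]).
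\]
This is a Borel condition on $(m,z)$. The sets $[z|i]$ decrease with $i$, so $m$ forbids at most one label at $z$. For a finite list $\mathbf m$ of measures on $Z$, let $\Phi(\mathbf m)$ be the Borel set of all $(z,i)$ such that $z_0\notin C$ and some entry of $\mathbf m$ forbids $i$ at $z$.

For every construction $F$ and $r\geq0$ with $r+\operatorname{depth}F<d$, we define a Borel map $\Lambda_F:\Delta(Z)^r\times F(W)\to F(W)$ by recursion on $F$.
\begin{itemize}
\item The map $\Lambda_{\Id}(\mathbf m,\cdot)$ fixes $(z,i)$ if $z_0\in C$. Otherwise it replaces $i$ by the least label that no entry of $\mathbf m$ forbids at $z$. Such a label exists because $r<d$.
\item On a product, $\Lambda_F(\mathbf m,\cdot)$ acts coordinatewise.
\item If $F=\Delta G$, then $\Lambda_F(\mathbf m,x)=\Lambda_G(\mathbf m',\cdot)_*x$, where $\mathbf m'$ is the list $\mathbf m$ followed by $\pi_*b(x)$.
\end{itemize}
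We claim that $x'=\Lambda_F(\mathbf m,x)$ has the following properties:
\begin{enumerate}
\item[(i)] $F(\kappa)x'=F(\kappa)x$ in $F(W)$;
\item[(ii)] $b(x')(\Phi(\mathbf m))=0$;
\item[(iii)] if $x\in F(S_C)$, then $x'\in F(S_U)$.
\end{enumerate}
All three are clear for $\Id$ and pass to products. Let $F=\Delta G$ and assume them for $G$. Property (i) follows by taking images of $x$. Put $\nu=b(x')$. Integrating (ii) for $G$ with respect to $x$ gives
\begin{equation}\label{avoid}
\nu(\Phi(\mathbf m'))=0,
\end{equation}
which implies (ii) for $F$.

To prove (iii), let $x\in F(S_C)$. Since $G(S_C)$ is perfect, it carries $x$. By (iii) for $G$ and \eqref{carried}, the measure $x'$ is carried by $G(S_U)$. By Lemma \ref{structure}(a), it remains to show that $\nu\in M(S_U)$. By Lemma \ref{cells}, this means that $\nu$ is discrete on every cell $V(i,a)$ with $a_0\notin A$.

From (i) we get $\kappa_*\nu=\kappa_*b(x)=b(x)$. So $\nu$ agrees with $b(x)\in M(S_C)$ on the Borel subsets of $\{z_0\in C\}$, which settles the cells with $a_0\in C\setminus A$. It also follows that $\pi_*\nu=\pi_*b(x)$. Call this measure $m$; it is the last entry of $\mathbf m'$.

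Consider a cell $V(i,a)$ of positive $\nu$-measure with $a_0\notin C$. Then $m([a])>0$. By \eqref{avoid}, for $\nu$-almost every $(z,i)$ in the cell, $m$ does not forbid $i$ at $z$. For these points $m([(a,z_i)])>0$, which is possible for only countably many values of $z_i$. So $\nu$ is discrete on the cell, and the claim is proved.

Now let $F$ have depth less than $d$, let $x\in F(S_C)$, and take the empty list for $\mathbf m$. Then $x'\in F(S_U)$. Since $\kappa$ fixes $S_C$ pointwise, $F(\kappa)x'=F(\kappa)x=x$. Thus the map $F(S_U)\to F(S_C)$ induced by $\kappa$ is onto. It factors through $F(\kappa_C):F(S)\to F(S_C)$, which is therefore onto as well.
\end{proof}

\begin{proof}[The proof of Lemma \ref{key}]
Let $F$ have depth less than $d$. Let $P\in\Delta(F(S))$, and let $\varphi$ be a measurable map from $F(S)$ to a standard Borel space. By Lemma \ref{basic}(b), $\varphi=\psi\circ F(\kappa_C)$ for some countable $C$ and some measurable map $\psi$ on $F(S_C)$. The measure $F(\kappa_C)_*P$ is perfect by Lemma \ref{cells}, so $\varphi_*P$ is carried by the range of $\psi$. By Lemma \ref{onto}, this is the range of $\varphi$. Hence $P$ is perfect.
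\end{proof}

\end{document}
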